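# Large Deviations for Uniformly Distributed Orthogonal Polling Directions in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** The QrMads instance of Mesh Adaptive Direct Search polls along the columns of a random orthogonal matrix. We determine the large deviations of these columns in high dimensions, uniformly over all measurable test functions with a given bound. For a Haar distributed matrix, the exponential rates are those of independent uniform directions subject to one constraint, isotropy. We apply this to a single poll on an arbitrary black-box problem in which a fraction $p$ of the lines through the poll center are successful. If $p$ is bounded away from one, the poll fails with probability at most $(1-p)^{(1-o(1))n}$, which doubles the known exponent. If $p$ is below an absolute constant, we find the logarithm of the failure probability up to a factor $1+o(1)$, however small $p$ is. Examples show that neither restriction on $p$ can simply be dropped.

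**Keywords** Mesh adaptive direct search (Mads) algorithms · Derivative-free optimization · Random orthogonal matrices · Large deviations

## 1 Introduction

In [1], Van Dyke and Asaki proposed QrMads, an instance of the Mads class of algorithms [2] that obtains its poll directions by rounding a random orthogonal matrix. Their tests led them to two beliefs. One is that uniformly distributed directions improve the chance of a successful poll in high dimensions and near constraints. The other is that orthogonality, the central feature of OrthoMads [3], is not essential. Both concern the probability that a poll fails, which also governs convergence and non-convergence of probabilistic direct search [4, 5].

Suppose that a fraction $p$ of the lines through the poll center lead to a better feasible point. Then $n$ independent uniform lines all fail with probability $(1-p)^n$. The columns $q_1,\dots,q_n$ of a Haar distributed orthogonal matrix are harder to analyze. They satisfy $n(n-1)/2$ orthogonality relations, and for a black box nothing is known about the shape of the set of successful lines.

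Goldstein, Lebowitz, Tumulka, and Zanghì [6] proved a law of large numbers for these columns with general test functions. An inequality of Barthe, Cordero-Erausquin, Ledoux, and Maurey [7] bounds the failure probability by $(1-p)^{n/2}$, which is the best general bound known to us. Klartag and Regev [8] showed that two columns are nearly independent on sets that are not too small, and Guruswami and Li [9] gave lower bounds for any fixed number of columns. Zakharov [10] proved that a set of measure close enough to one contains a full orthonormal basis. Exact large deviation rates are known for test functions of one coordinate [11] or of a fixed number of coordinates [12], and for the matrix entries in the product topology [13]. These results do not give the rate for a set that depends on all coordinates and changes with $n$.

This paper finds that rate. For measurable $w$ with $\kappa\le w\le1$, where $\kappa>0$ is fixed, we prove that

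$$\frac1n\log \mathbb E\prod_{i=1}^n w(q_i)=\inf_{\operatorname{tr}M=0}\ \log\int_{\mathbb S^{n-1}} w(x)\,e^{x^TMx}\,d\sigma(x)+o(1)$$

uniformly in $w$, where $\sigma$ is the uniform probability measure. Independent directions correspond to $M=0$. On the exponential scale, therefore, the whole effect of orthogonality is the identity $\sum_i q_i^TMq_i=\operatorname{tr}M$. This is an analogue of Sanov's theorem, and it gives the tail exponents for the number of successful lines.

For the failure probability we obtain the bound $(1-p)^{(1-o(1))n}$ when $p$ is bounded away from one. When $p$ is below an absolute constant, we show that the probability equals $\exp(-(1+o(1))nI)$ for an explicit rate $I=p+O(p^2\log^2(1/p))$.

These results have limits. They are asymptotic in $n$, and they describe one poll whose matrix is independent of the poll center and mesh size. Also, the exact formula for the failure probability is false for some sets with $p$ near one.

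Section 2 describes the poll, and Sect. 3 collects estimates on the sphere. Section 4 proves the upper bound, which is the main difficulty, and Sect. 5 constructs bases that attain it. Section 6 treats small success sets. The main theorems, and a comparison with OrthoMads, are in Sect. 7.

## 2 The Poll Step and Its Success Set

Consider minimizing $f$ over $\Omega\subset\mathbb R^n$. At iteration $k$, QrMads turns each column $q$ of an orthogonal matrix into the trial points

$$x_k\pm\Delta_k^m\operatorname{round}\bigl(\alpha_k\,q/\|q\|_\infty\bigr),$$

where $\Delta_k^m$ is the mesh size and $\alpha_k$ is the ratio of poll size to mesh size. We round ties symmetrically about zero.

**Definition 2.1** The *success set* $S\subset\mathbb S^{n-1}$ consists of those $q$ for which one of the two trial points is feasible and has objective value below $f(x_k)$. The *failure probability* is

$$F(S):=\mathbb P(q_1\notin S,\dots,q_n\notin S),$$

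where $q_1,\dots,q_n$ are the columns of a Haar distributed orthogonal matrix.

We use only that $S$ is Borel and $S=-S$. Rounding, discontinuities, and hidden constraints are thus all covered. In [1] the first column is a prescribed vector $c$. If the matrix appended to $c$ is Haar distributed, the other columns form, up to signs, a Haar basis of $c^\perp$. Our results then apply to $S\cap c^\perp$ in dimension $n-1$.

Changing the signs of columns preserves Haar measure. We therefore take all functions on spheres to be even and Borel, and all sets to be symmetric and Borel. Integrals and norms are with respect to $\sigma$ unless otherwise indicated.

**Definition 2.2** Let $\mathcal Q$ be the space of functions $\xi(x)=x^TMx$ with $M$ symmetric and $\operatorname{tr}M=0$. A probability density $g$ is *isotropic* if $\int g\xi=0$ for all $\xi\in\mathcal Q$. Its entropy is $\operatorname{Ent}g:=\int g\log g$. For bounded $w\ge0$, put

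$$Z(w):=\mathbb E\prod_{i=1}^n w(q_i),\qquad \Phi(w):=\inf_{\xi\in\mathcal Q}\log\int we^{\xi}.$$

If $\inf w>0$, the function being minimized is strictly convex and coercive. At its minimizer, the density proportional to $we^\xi$ is isotropic. Together with Jensen's inequality, this gives

$$\Phi(w)=\max\Bigl\{\int g\log w-\operatorname{Ent}g:\ g\text{ isotropic}\Bigr\}.\tag{1}$$

In particular, $\log\kappa\le\Phi(w)\le0$ when $\kappa\le w\le1$.

## 3 Averages over Equators

We work on the unit sphere of a $d$-dimensional space $E$, $d\ge3$, with uniform measure $\sigma=\sigma_E$. Write $E\ominus x:=E\cap x^\perp$. The letters $C,c$ denote positive constants that may change from line to line.

The Funk transform $Rh(x):=\int h\,d\sigma_{E\ominus x}$ multiplies the spherical harmonic component $h_k$ of even degree $k$ by

$$\lambda_k=(-1)^{k/2}\prod_{i=1}^{k/2}\frac{2i-1}{d+2i-3};$$

see [14]. Thus $|\lambda_k|$ is decreasing, $|\lambda_k|\le(k/d)^{k/2}$, and

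$$Rh=h_0-\frac{h_2}{d-1}+Wh,\qquad \|Wh\|_2\le\frac{3\|h\|_2}{d^2-1},\tag{2}$$

where $h_0=\int h$, $h_2\in\mathcal Q$, and $Wh$ collects the degrees $k\ge4$. For symmetric $M$, with $\|M\|$ the Frobenius norm,

$$\int(x^TMx)^2=\frac{(\operatorname{tr}M)^2+2\|M\|^2}{d(d+2)}.\tag{3}$$

We use two published inequalities. The first is hypercontractivity [15]:

$$\|h_k\|_r\le(r-1)^{k/2}\|h_k\|_2\qquad(r\ge2).\tag{4}$$

The second, from [7], states that for a Haar basis of $E$ and functions $\psi_i\ge0$,

$$\mathbb E\prod_{i=1}^d\psi_i(q_i)\le\prod_{i=1}^d\|\psi_i\|_2.\tag{5}$$

For $\xi\in\mathcal Q$, (4) gives $\|\xi\|_4\le3\|\xi\|_2$, and Hölder's inequality then gives $\|\xi\|_2\le9\|\xi\|_1$. Since $\int\xi=0$,

$$\int\xi_+\ge\frac{\|\xi\|_2}{18},\qquad \sigma\{\xi\ge0\}\ge\frac1{324}.\tag{6}$$

Expanding the exponential and using (4), we find an absolute $c_1>0$ such that

$$\int e^{2|\xi|}\le2\quad\text{whenever }\|\xi\|_2\le c_1.\tag{7}$$

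If $s$ is the indicator of a set of measure $p$, then (4) and duality give $\|s_2\|_2\le(r-1)p^{1-1/r}$. In particular,

$$\|s_2\|_2\le3p^{3/4},\qquad (d-1)^2\|Rs-p\|_2^2\le\min\{p,\ 9p^{3/2}+9p/d^2\}.\tag{8}$$

Combining (2) with (4) is the method of [8], also used in [10]. In the next lemma we choose a different exponent for each degree.

**Lemma 3.1** *There is an absolute $C$ such that, for $0\le u\le d/12$,*

$$\sigma\bigl\{|Wh|>70(u/d)^2\|h\|_2\bigr\}\le Ce^{-u/2}.$$

*Proof* We may assume that $\|h\|_2=1$ and that $u\ge4$ is an even integer. For even $k\in[4,u]$, apply (4) and Markov's inequality with $r=2u/k$. Outside a set of measure $e^{-u}$ we get $|h_k|\le(er)^{k/2}$, and hence $|\lambda_kh_k|\le(2eu/d)^{k/2}$.

The part of $Wh$ of degree above $u$ has norm at most $(u/d)^{u/2}$. Its modulus is therefore at most $(eu/d)^{u/2}$ outside a set of measure $e^{-u}$. Since $2eu/d<1/2$, these bounds sum to less than $70(u/d)^2$. The exceptional sets have total measure at most $ue^{-u}$. □

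## 4 The Upper Bound

Fix $\kappa\in(0,1)$ and $w$ with $\kappa\le w\le1$. In this section constants may depend on $\kappa$. Let $\nu$ be the law on orthonormal bases of $E$ whose Haar density is proportional to $\prod_iw(q_i)$. This density is at most $\kappa^{-d}$.

Let $g$ be the density of $q_1$ under $\nu$. The columns are exchangeable and $\sum_i\xi(q_i)=0$ for $\xi\in\mathcal Q$, so $g$ is isotropic. For bounded $\psi$, Jensen's inequality and (5) give

$$\exp\Bigl(d\int g\psi\Bigr)\le\mathbb E_\nu\, e^{\sum_i\psi(q_i)}\le\kappa^{-d}\Bigl(\int e^{2\psi}\Bigr)^{d/2}.\tag{9}$$

We want to show that removing one column changes the average of a bounded function by only $o(1/d)$ in expectation. The obstacle is that (9) allows $g$ to put mass of order $1/d$ on a set of measure $e^{-cd}$. We exclude this by showing that one such exceptional column could be resampled into many.

Given the basis, *mark* each column $q_i$ independently with probability $\kappa/w(q_i)\ge\kappa$. Let $V$ be the span of the marked columns. The joint density of the basis and the set $J$ of marked indices is proportional to

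$$\kappa^{|J|}\prod_{i\notin J}(w(q_i)-\kappa).$$

Hence, given $J$ and the unmarked columns, the marked columns are a Haar basis of $V$.

Let $\mathcal A$ be the event $\dim V\ge\kappa d/2$. By Chernoff's bound its complement has probability at most $e^{-\kappa d/8}$. For $\psi\ge0$ we obtain

$$\kappa\int g\psi\le\mathbb E[\psi(q_1);\,1\in J]\le\mathbb E\Bigl[\int\psi\,d\sigma_V;\ \mathcal A\Bigr]+e^{-\kappa d/8}\sup\psi.\tag{10}$$

**Lemma 4.1** *If $\sigma(U)\le\exp(-d^{9/10})$, then $\int_Ug\le Cd^{-7/6}$.*

*Proof* We may assume that $d$ is large. Put $\rho=d^{-7/6}$ and $j=\lfloor d^{1/9}\rfloor$. Let $E'$ be any subspace of dimension at least $\kappa d/4$ with $p:=\sigma_{E'}(U)\ge\rho/4$. By (8) and Chebyshev's inequality,

$$\sigma_{E'}\bigl\{x:\ \sigma_{E'\ominus x}(U)<(1-1/j)p\bigr\}\le Cj^2\bigl(p^{-3/2}d^{-2}+p^{-2}d^{-4}\bigr)p\le p/2.$$

So, with probability at least $\rho/8$, a uniform unit vector $x\in E'$ lies in $U$ and satisfies $\sigma_{E'\ominus x}(U)\ge(1-1/j)p$.

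Since $(1-1/j)^j\ge1/4$, this step can be repeated $j$ times. On the event $\mathcal A\cap\{\sigma_V(U)>\rho\}$, the first $j$ marked columns therefore all lie in $U$ with conditional probability at least $(\rho/8)^j$.

On the other hand, by (5), the $\nu$-probability that some $j$ columns lie in $U$ is at most $\kappa^{-d}d^j\sigma(U)^{j/2}$. As $1/9+9/10>1$,

$$\mathbb P\bigl(\mathcal A,\ \sigma_V(U)>\rho\bigr)\le\kappa^{-d}(8d/\rho)^j\exp(-jd^{9/10}/2)\le e^{-d}.$$

Now apply (10) to the indicator of $U$. □

**Lemma 4.2** *For $\xi\in\mathcal Q$ we have $\int g\xi^2\le C\|\xi\|_2^2$.*

*Proof* Let $\xi=x^TMx$ with $\|\xi\|_2=c_1$. By (3), $\sup|\xi|\le\|M\|\le Cd$. Put $X=\sum_i|\xi(q_i)|$. From (7) and (9) we get $\mathbb E_\nu e^X\le C^d$, so $\mathbb E_\nu X^2\le Cd^2$.

The compression of $M$ to $V$ has trace $\sum_{i\in J}\xi(q_i)$, of modulus at most $X$. On $\mathcal A$, (3) therefore gives $\int\xi^2d\sigma_V\le C(X^2+\|M\|^2)/d^2$. The claim follows from (10). □

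**Proposition 4.1** *If $|h|\le1$, then $\bigl|\int g\,Rh-\int h\bigr|\le Cd^{-11/10}$.*

*Proof* The claim is trivial for bounded $d$, including $d=2$, so let $d$ be large. By isotropy and (2), the difference equals $\int g\,Wh$. By (2) and (3), $\sup|Wh|\le C$.

Put $u=3d^{9/10}$ and $U=\{|Wh|>70(u/d)^2\}$. Lemmas 3.1 and 4.1 give $\int_Ug|Wh|\le Cd^{-7/6}$.

Define $\psi=(d/8)\sqrt{|Wh|/70}$ outside $U$, and $\psi=0$ on $U$. By Lemma 3.1, $\sigma\{\psi>t\}\le Ce^{-4t}$ for all $t\ge0$. Hence $\int e^{2\psi}\le C$, and (9) gives $\int g\psi\le C$. Outside $U$ we have $|Wh|\le Cu\psi/d^2$. This region contributes at most $Cu/d^2=Cd^{-11/10}$. □

**Proposition 4.2** *For $\varepsilon>0$ and $n\ge n_0(\kappa,\varepsilon)$, every $w:\mathbb S^{n-1}\to[\kappa,1]$ satisfies $\log Z(w)\le n(\Phi(w)+\varepsilon)$.*

*Proof* Take $E=\mathbb R^n$, and let $\xi$ attain $\Phi(w)$. Then $\int e^\xi\le1/\kappa$, so $\|\xi\|_2\le18/\kappa$ by (6). For $L\ge1$, put $\xi'=\min\{\xi,L\}$ and $h=we^{\xi'}$. Isotropy and Lemma 4.2 give

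$$-\int g\xi'=\int g(\xi-L)_+\le C/L.$$

Let $E_t=\{q_1,\dots,q_t\}^\perp$ and $a_t=\int h\,d\sigma_{E_t}$. Given $q_1,\dots,q_t$, the remaining columns have the law $\nu$ associated with the restriction of $w$ to $E_t$. Moreover, $a_{t+1}=Rh(q_{t+1})$, with $R$ taken in $E_t$. Summing Proposition 4.1 over the successive subspaces yields

$$\mathbb E_\nu a_t\le e^{\Phi(w)}+Ce^L(n-t)^{-1/10}\qquad(0\le t<n).$$

Under Haar measure, each factor of $\prod_{t<n}h(q_{t+1})/a_t$ has conditional mean one, so this product is a probability density. The relative entropy of $\nu$ with respect to it is nonnegative. That is,

$$n\int g\log w-\log Z(w)\ge n\int g(\log w+\xi')-\sum_{t<n}\mathbb E_\nu\log a_t.$$

By Jensen's inequality and $e^{\Phi(w)}\ge\kappa$,

$$\log Z(w)\le n\Phi(w)+Cn/L+Ce^Ln^{9/10}.$$

Choose $L$ large, and then $n$ large. □

## 5 Constructing a Basis with a Prescribed Distribution

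For the lower bound we draw columns one at a time from an isotropic density. The point is that the density stays nearly isotropic on the remaining subspace.

**Proposition 5.1** *Fix $B\ge1$ and $\delta,\varepsilon\in(0,1)$, and let $n\ge n_0(B,\delta,\varepsilon)$ and $T=\lfloor(1-\delta)n\rfloor$. Let $g\le B$ be an isotropic density, and let $|\varphi|\le B$. With Haar probability at least $\exp(-n\operatorname{Ent}g-\varepsilon n)$, the columns $q_1,\dots,q_T$ lie in $\{g>0\}$ and satisfy*

$$\Bigl|\sum_{t\le T}\varphi(q_t)-T\int g\varphi\Bigr|\le\varepsilon n,\qquad \Bigl|\int\varphi\,d\sigma_{E_T}-\int\varphi\,d\sigma\Bigr|\le\varepsilon,$$

*where $E_t=\{q_1,\dots,q_t\}^\perp$.*

*Proof* Constants may depend on $B$ and $\delta$. Write $a_t(h)=\int h\,d\sigma_{E_t}$ and $m_t=a_t(g)$. While $m_t\ge1/2$, draw $q_{t+1}$ with density $g/m_t$ on the sphere of $E_t$. If $m_t<1/2$, stop, and freeze all quantities.

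*Step 1: isotropy is preserved.* For a $d$-dimensional subspace $E$ with orthogonal projector $P_E$, put

$$b_E(h)=\int(d\,yy^T-P_E)h(y)\,d\sigma_E(y).$$

By (3), $h_2(x)=\frac{d+2}2x^Tb_E(h)x$ and $\|h_2\|_2\le\|b_E(h)\|\le\sqrt2\|h_2\|_2$.

Take $E=E_t$, $m=m_t$, $b=b_E(g)$, and $\beta(x)=b_{E\ominus x}(g)$. A uniform orthogonal pair $(x,y)$ is exchangeable, so $\int g\beta\,d\sigma_E=b_E(g\,Rg)$. By (2),

$$\Bigl\|\int\frac gm\,\beta\,d\sigma_E-b\Bigr\|\le C\|Rg-m\|_2\le C\Bigl(\frac{\|b\|}d+\frac1{d^2}\Bigr).\tag{11}$$

We claim also that

$$\int\|\beta-b\|^2d\sigma_E\le C\Bigl(\frac{\|b\|^2}d+\frac1{d^2}\Bigr).\tag{12}$$

The constant component of $g$ contributes nothing to $\beta$. With $P=P_{E\ominus x}$, the component $g_2$ contributes

$$\frac{d+2}{d+1}\Bigl(PbP+\frac{x^Tbx}{d-1}P\Bigr).$$

This differs from $b$ by at most $C(|bx|+\|b\|/d)$, and $\int|bx|^2=\|b\|^2/d$.

For a harmonic $h$ of even degree $k\ge4$, put $\mu_k=k(k+d-2)$. With $\nabla^2$ the spherical Hessian,

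$$\int yy^Th(y)\,d\sigma_{E\ominus x}(y)=\frac{\lambda_k}{d-1-\mu_k}\bigl(\nabla^2h(x)+h(x)P\bigr).$$

Indeed, the left side is a constant multiple of the Euclidean Hessian of $x\mapsto\int|x^Ty|h(y)\,d\sigma_E(y)$. By the Funk–Hecke formula [14], this function is a multiple of the 1-homogeneous extension of $h$. That extension has Hessian $\nabla^2h+hP$, and taking traces identifies the constant.

By Bochner's formula, the traceless parts of the Hessians of harmonics of different degrees are orthogonal in $L^2$, with norms at most $\mu_k\|h\|_2$. Since $\mu_k\ge2(d-1)$, the degrees $k\ge4$ contribute at most $2(d-1)|\lambda_4|\,\|g\|_2\le C/d$ to $\beta$ in $L^2$. This proves (12).

Put $b_t=b_{E_t}(g)$, and note that $\|b_t\|\le C$. Since $g/m\le2B$ and $d\ge\delta n$, (11) and (12) give

$$\mathbb E\|b_{t+1}\|^2\le(1+C/n)\,\mathbb E\|b_t\|^2+C/n^2.$$

As $b_0=0$, we conclude that $\mathbb E\|b_t\|^2\le C/n$ for $t\le T$.

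*Step 2: averages are preserved.* Let $|h|\le C$. The increment $a_{t+1}(h)-a_t(h)$ has conditional mean $m_t^{-1}\int h(Rg-m_t)\,d\sigma_{E_t}$, of modulus at most $C(\|b_t\|/n+n^{-2})$. By (2), its conditional second moment is at most $C/n^2$. Doob's inequality gives

$$\mathbb E\max_{t\le T}|a_t(h)-a_0(h)|\le Cn^{-1/2}.$$

Apply this to $h=g$, $\varphi$, $g\varphi$, and $g\log g$. With probability tending to one, the process does not stop and these four averages move by at most $n^{-1/4}$.

*Step 3: change of measure.* For $\chi=\varphi$ or $\chi=\log g$, the variable $\chi(q_{t+1})$ has conditional mean $a_t(g\chi)/m_t$ and bounded conditional second moment. Hence, with probability at least $1/2$, the conclusion of Step 2 holds and

$$\Bigl|\sum_{t\le T}\chi(q_t)-T\int g\chi\Bigr|\le Cn^{3/4}$$

for both choices of $\chi$. On this event, the Haar density $\prod_{t<T}g(q_{t+1})/m_t$ of the process is at most $\exp(T\operatorname{Ent}g+Cn^{3/4})$. The result follows. □

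To use this proposition we need nearly optimal densities with a bound independent of $n$. Let $\mathcal G_B$ be the set of densities $g\le B$ that vanish where $w$ does, and put

$$\Phi_B(w):=\sup\Bigl\{\int g\log w-\operatorname{Ent}g:\ g\in\mathcal G_B\text{ isotropic}\Bigr\}.$$

For a set $S$, write $I(S):=-\Phi(1_{S^c})$.

**Lemma 5.1**

(i) *For $\kappa,\varepsilon\in(0,1)$ there are $B,n_0$ such that $\Phi_B(w)\ge\Phi(w)-\varepsilon$ whenever $n\ge n_0$ and $\kappa\le w\le1$.*

(ii) *There is an absolute $p_0>0$ with the following property. Let $0<p=\sigma(S)\le p_0$ and $w=1_{S^c}$. Then $\Phi_B(w)\ge\Phi(w)-\varepsilon$ for $B\ge B(\varepsilon)$, the infimum $\Phi(w)$ is attained at some $\xi$ with $\|\xi\|_2\le c_1$, and*

$$-\log(1-p)\le I(S)\le p+Cp^2\log^2(1/p).\tag{13}$$

*Proof* The set $\mathcal G_B$ is convex and weakly compact in $L^2$, and entropy is convex and weakly lower semicontinuous on it. The minimax theorem [16] gives

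$$\Phi_B(w)=\inf_{\xi\in\mathcal Q}\Psi(\xi),\qquad \Psi(\xi):=\max_{g\in\mathcal G_B}\Bigl(\int g(\log w+\xi)-\operatorname{Ent}g\Bigr).$$

The function $\Psi$ is convex, and $\Psi(0)\le0$.

Suppose that $\int e^{r\xi}\le C_0$ for some $r>1$, and that $\int we^\xi\ge c_0>0$. Test $\Psi$ with the density proportional to $we^\xi1_{\{\xi\le L\}}$. The truncation removes mass at most $C_0e^{-(r-1)L}$. Taking $L$ large, we get, for any $\eta>0$,

$$\Psi(\xi)\ge\log\int we^\xi-\eta\qquad\text{if }B\ge B(r,C_0,c_0,\eta).\tag{14}$$

(i) Since $\Phi(w)\le0$, it suffices to consider $\xi\ne0$ with $\Psi(\xi)\le0$. Testing with the uniform density on a set $U$ of measure at least $1/B$ gives

$$\frac1{\sigma(U)}\int_U\xi\le\log\frac1{\kappa\sigma(U)}.\tag{15}$$

If $U$ is the set where $\xi$ exceeds its median, the left side is at least $\|\xi\|_1/2$. Thus $\xi=n\,x^TMx$ with $\|M\|\le C(\kappa)$.

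Let $\mu\ge0$ be the largest eigenvalue of $M$, with unit eigenvector $e$, and take $U=\{n(e^Tx)^2>t\}$ with $t>1$. The conditional mean of $\xi$ given $e^Tx$ is $\frac{n\mu}{n-1}(n(e^Tx)^2-1)$, so the left side of (15) is at least $\mu(t-1)$. As $n\to\infty$, $\sigma(U)$ tends to a Gaussian tail probability, whose logarithm is $-t/2-O(\log t)$ for large $t$. Given $\eta\in(0,1/4)$, choose $t$, and then $B$ and $n_0$, so large that $2\mu\le1+\eta$.

Put $\xi'=(1-2\eta)\xi$ and $r=1+\eta/2$. The eigenvalues $y_i$ of $2r(1-2\eta)M$ sum to zero and are at most $1-\eta/2$. Jensen's inequality, applied to the squared length of a standard Gaussian vector, gives

$$\int e^{r\xi'}\le\prod_i(1-y_i)^{-1/2}\le\exp\Bigl(\eta^{-1}\sum_iy_i^2\Bigr)\le C(\kappa,\eta).$$

Also $\int we^{\xi'}\ge\kappa$. For large $B$, (14) and convexity give

$$\Phi(w)-\eta\le\Psi(\xi')\le(1-2\eta)\Psi(\xi).$$

Since $\Phi(w)\ge\log\kappa$, a small $\eta$ proves (i).

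(ii) Let $s=1_S$. We use $e^y\ge1+y+y_+^2/2$, (6), and $\int_S\xi^2\le9\sqrt p\,\|\xi\|_2^2$. For small $p_0$ these give

$$\int_{S^c}e^\xi\ge1-p-\|s_2\|_2\|\xi\|_2+c\|\xi\|_2^2.\tag{16}$$

Taking $r=\log(1/p)$ in the bound preceding (8) gives $\|s_2\|_2\le Cp\log(1/p)$. Minimizing the right side of (16) proves the upper bound in (13). The choice $\xi=0$ proves the lower bound.

For small $p_0$, the right side of (16) is always at least $1/2$, and it is at least $1+c'$ when $\|\xi\|_2\ge c_1$, with $c'>0$ absolute. So the infimum is attained in the ball $\|\xi\|_2\le c_1$. By (7), estimate (14) holds throughout this ball. For small $\eta$ it shows that $\Psi>0$ on the boundary of the ball. By convexity, $\Psi>0$ outside the ball as well. Hence $\inf\Psi\ge\Phi(w)-\eta$. □

## 6 Small Success Sets

An error $o(n)$ in the exponent says nothing when $p\to0$, so this range needs a separate argument. Write $F_d$ for the failure probability in dimension $d$, and put $s=1_S$, $p=\sigma(S)$, and $X=Rs$. Both lemmas below use the recursion

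$$F_d(S)=\int_{S^c}F_{d-1}(S\cap x^\perp)\,d\sigma(x),\tag{17}$$

in which $S\cap x^\perp$ has measure $X(x)$. The first lemma is a quantitative form of Zakharov's theorem [10] and adapts its approach.

**Lemma 6.1** *There are absolute $p_*,C>0$ such that, for all $d\ge1$, $p\le p_*$, and $\eta\in(0,1]$,*

$$-\log F_d(S)\le(1+\eta)dp+\frac C\eta\bigl(dp^2+\sqrt d\,p\bigr).$$

*Proof* Fix a large absolute integer $d_0$, and put

$$p_*=\frac1{4d_0},\qquad\theta_d=p_*+\frac1{4d},\qquad A_d(p)=(1+\eta)dp+C_2dp^2+C_3\sqrt d\,p.$$

We show by induction that $-\log F_d(S)\le A_d(p)$ for $p\le\theta_d$. If $d\le d_0$, then $dp\le1/2$ and $F_d(S)\ge1-dp\ge e^{-2dp}$. This suffices when $C_3\ge\sqrt{d_0}$.

Let $d>d_0$, so that $p\le1/(2d_0)$, and put $G=S^c\cap\{X\le\theta_{d-1}\}$. By (2), $G$ contains every $x\notin S$ with $s_2(x)\ge0$ and $Ws(x)\le1/(4d(d-1))$. By (6) and Chebyshev's inequality,

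$$\sigma(G)\ge1/324-145p\ge1/400.$$

If $p\le p_*/2$, then (8) also gives $1-\sigma(G)\le p+Cp/d^2$. If $p>p_*/2$, then $\log400\le Cp^2$. In both cases,

$$-\log\sigma(G)\le p+C_1(p^2+p/d^2),$$

with $C_1$ absolute.

Put $\gamma=18\sqrt p+6/d\le1/4$. Since $\int_{S^c}(X-p)=-\int s(Rs-p)$, (2) and (8) give

$$\mathbb E[X\mid S^c]\le p+\frac{\gamma p}{d-1},\qquad \mathbb E[X^2\mid S^c]\le p^2+\frac{p^2}{2(d-1)}+\frac{2p}{(d-1)^2}.$$

Conditioning further on $X\le\theta_{d-1}$ can only lower these moments. In particular,

$$\sqrt{d-1}\,\mathbb E[X\mid G]\le p\Bigl(\sqrt d-\frac1{5\sqrt d}\Bigr).$$

By (17) and Jensen's inequality, $-\log F_d(S)\le-\log\sigma(G)+\mathbb E[A_{d-1}(X)\mid G]$. Therefore

$$-\log F_d(S)-A_d(p)\le-\eta p+36p^{3/2}-\Bigl(\frac{C_2}2-C_1\Bigr)p^2+(C_1+12+4C_2)\frac pd-\frac{C_3p}{5\sqrt d}.$$

Since $36p^{3/2}\le\eta p+324p^2/\eta$, the right side is nonpositive for $C_2=2C_1+648/\eta$ and $C_3=\sqrt{d_0}+5(C_1+12+4C_2)$. □

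**Lemma 6.2** *For $\varepsilon\in(0,1)$ there are $p_2>0$ and $n_0$ such that $F_n(S)\le e^{-(1-\varepsilon)np}$ whenever $n\ge n_0$ and $p\le p_2$.*

*Proof* Let $\eta=\varepsilon/3$. We shall choose $p_1$ small and then an integer $d_1$ large. Put $v(p)=p-p^2/(2p_1)$ for $p\le p_1$, and $v(p)=p_1/2$ otherwise. It suffices to prove, for all sets $S$, that

$$F_d(S)\le\exp\bigl(-(1-\eta)(d-d_1)_+\,v(p)\bigr),$$

since we can then take $p_2=\eta p_1$ and $n_0\ge d_1/\eta$.

The bound is trivial for $d\le d_1$. For $d>d_1$ we may assume $0<p\le p_1$, by shrinking $S$ if necessary. Put $a=(1-\eta)(d-1-d_1)$ and

$$Y=(d-1)(p-X)=s_2-(d-1)Ws,\qquad Y'=a\bigl(v(p)-v(X)\bigr).$$

By (17) and induction, it is enough to show that $\int_{S^c}e^{Y'}\le1-(1-\eta)p$.

We have $Y\le dp$ everywhere. For $0<t\le dp$, the number $u=(td/(140\sqrt p))^{1/2}$ lies between $tp^{-3/4}/12$ and $d/12$. Applying (7) and (8) to $s_2$, and Lemma 3.1 to $Ws$, we get

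$$\sigma\{Y>t\}\le\sigma\{s_2>t/2\}+\sigma\{|Ws|>t/(2d)\}\le C\exp(-ctp^{-3/4}).$$

For small $p_1$, this and (8) give $\int Y^2e^{Y_+}\le C(p^{3/2}+p/d^2)$.

The function $v$ is nondecreasing and 1-Lipschitz, so $Y'$ lies between $0$ and $Y$. Moreover, $v'$ is $(1/p_1)$-Lipschitz and $\int X=p$. Hence (8) gives

$$\int Y'\le\frac p{2p_1(d-1)},\qquad \Bigl|\int_SY'\Bigr|\le\sqrt p\,\|Y\|_2\le3p^{5/4}+\frac{3p}d.$$

From $e^y\le1+y+y^2e^{y_+}$ we conclude that

$$\int_{S^c}e^{Y'}\le1-p+Cp\Bigl(p_1^{1/4}+\frac1{p_1d}\Bigr),$$

with $C$ absolute. Suitable choices of $p_1$ and $d_1$ complete the induction. □

## 7 Large Deviations of the Poll

We now combine the preceding sections. In each statement, $n_0$ is independent of the function or set considered.

**Theorem 7.1** *For $\kappa,\varepsilon\in(0,1)$ there is $n_0$ such that, for $n\ge n_0$ and every Borel function $w:\mathbb S^{n-1}\to[\kappa,1]$,*

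$$\Bigl|\frac1n\log\mathbb E\prod_{i=1}^nw(q_i)-\inf_{\operatorname{tr}M=0}\log\int w(x)e^{x^TMx}\,d\sigma(x)\Bigr|\le\varepsilon.$$

*Proof* Replacing $w$ by its even part changes neither term. The upper bound is Proposition 4.2.

For the lower bound, let $\eta>0$. Lemma 5.1(i) gives an isotropic $g\le B(\kappa,\eta)$ with $\int g\log w-\operatorname{Ent}g\ge\Phi(w)-\eta$. Apply Proposition 5.1 with $\varphi=\log w$ and with both $\delta$ and $\varepsilon$ equal to $\eta$. Each of the last $n-T$ factors in $Z(w)$ is at least $\kappa$. Thus, for large $n$,

$$\frac1n\log Z(w)\ge\Phi(w)-3\eta-2\eta\log(1/\kappa).$$

A small $\eta$ completes the proof. □

Taking $\varphi=1_S$ or $\varphi=-1_S$ in the next result gives both tails of the number of successful lines, for any success set.

**Corollary 7.1** *For even Borel $\varphi$ with $|\varphi|\le1$, let*

$$\Gamma(\alpha):=\inf\Bigl\{\operatorname{Ent}g:\ g\text{ isotropic},\ \int g\varphi\ge\alpha\Bigr\},\qquad \pi(\alpha):=\mathbb P\Bigl(\sum_i\varphi(q_i)\ge\alpha n\Bigr).$$

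*For $K,\varepsilon>0$, $n\ge n_0(K,\varepsilon)$, and every $\alpha$,*

$$\frac1n\log\pi(\alpha)\le-\min\{\Gamma(\alpha-\varepsilon),K\}+\varepsilon.$$

*If $\Gamma(\alpha+\varepsilon)\le K$, then also $n^{-1}\log\pi(\alpha)\ge-\Gamma(\alpha+\varepsilon)-\varepsilon$.*

*Proof* Put $t_0=2(K+\varepsilon)/\varepsilon$. After rescaling, Theorem 7.1 and Lemma 5.1(i) apply to $e^{t\varphi}$ uniformly for $t\in[0,t_0]$.

Let $g_t$ be the maximizer in (1) for $w=e^{t\varphi}$, and put $\alpha_t=\int g_t\varphi$. Then $\alpha_t$ is continuous in $t$, $g_0=1$, and

$$t\alpha-\Phi(e^{t\varphi})=t(\alpha-\alpha_t)+\operatorname{Ent}g_t.$$

Take the first $t\in[0,t_0]$ with $\alpha_t\ge\alpha-\varepsilon$, or $t=t_0$ if there is none. The displayed quantity is then at least $\min\{\Gamma(\alpha-\varepsilon),K\}$. Markov's inequality gives the upper bound.

For the lower bound, consider the concave function $D(t)=t(\alpha+\varepsilon/2)-\Phi_B(e^{t\varphi})$. By (1) and Lemma 5.1(i), for large $B$,

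$$D(t)\le\Gamma(\alpha+\varepsilon)+\varepsilon/2-t\varepsilon/2\qquad(0\le t\le t_0).$$

Since $D(0)=0$ and $D(t_0)<0$, we have $\sup_{t\ge0}D(t)\le\Gamma(\alpha+\varepsilon)+\varepsilon/2$. By the minimax theorem, some isotropic $g\le B$ satisfies $\int g\varphi\ge\alpha+\varepsilon/2$ and $\operatorname{Ent}g\le\Gamma(\alpha+\varepsilon)+\varepsilon/2$. Apply Proposition 5.1 with small parameters, bounding each of the last $n-T$ terms below by $-1$. □

**Theorem 7.2** *There is an absolute $p_0>0$ such that, for $\varepsilon\in(0,1)$ and $n\ge n_0(\varepsilon)$, every symmetric Borel set $S\subset\mathbb S^{n-1}$ of measure $p$ satisfies the following.*

(i) *If $p\le1-\varepsilon$, then $F(S)\le(1-p)^{(1-\varepsilon)n}$.*

(ii) *If $0<p\le p_0$, then*

$$e^{-(1+\varepsilon)nI(S)}\le F(S)\le e^{-(1-\varepsilon)nI(S)},\qquad I(S)=-\inf_{\operatorname{tr}M=0}\log\int_{S^c}e^{x^TMx}d\sigma,$$

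*and $I(S)$ satisfies (13).*

*Proof* Take $p_0\le p_*/2$ as in Lemma 5.1(ii). By (13), $I(S)/p\to1$ uniformly as $p\to0$. Lemmas 6.1 and 6.2 therefore prove both assertions for $p\le p_3$, where $p_3=p_3(\varepsilon)>0$ is small.

For $p\ge p_3$, both $-\log(1-p)$ and $I(S)$ are at least $p_3$. It suffices to estimate $n^{-1}\log F(S)$ up to an arbitrarily small additive error.

Let $w=1_{S^c}+\kappa1_S$, so that $F(S)\le Z(w)$. In case (i), the choice $\xi=0$ gives $\Phi(w)\le\log(1-p)+\kappa/\varepsilon$. In case (ii), the minimizer from Lemma 5.1(ii) and (7) give

$$\Phi(w)\le\log(e^{-I(S)}+2\kappa)\le-I(S)+4\kappa.$$

Theorem 7.1, with $\kappa$ small, proves both upper bounds.

For the lower bound, let $0<\eta\le p_*/2$. Lemma 5.1(ii) gives an isotropic $g\le B(\eta)$ that vanishes on $S$ and has $\operatorname{Ent}g\le I(S)+\eta$. Apply Proposition 5.1 with $\varphi=1_S$ and both parameters equal to $\eta$. With probability at least $e^{-n(I(S)+2\eta)}$, the first $T$ columns avoid $S$ and $\sigma_{E_T}(S)\le p_*$. By Lemma 6.1, the remaining columns then avoid $S$ with conditional probability at least $e^{-C(n-T)}$. Since $n-T\le\eta n+1$ and $\eta$ is arbitrary, the proof is complete. □

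By convexity, $I(S)=-\log(1-p)$ exactly when $\int_Sxx^Td\sigma$ is a multiple of the identity. In the range of part (ii), the rate is therefore larger than that of independent sampling precisely when the successful lines are not isotropic.

*Note 7.1* Both parts of Theorem 7.2 need a restriction on $p$. For (i), let $S^c$ consist of caps of radius $\delta$ about the vectors $\pm e_i$. For fixed $n$ and $\delta\to0$, $1-p$ has order $\delta^{n-1}$ and $F(S)$ has order $\delta^{n(n-1)/2}$. Here the exponent $n/2$ of [7] is attained.

For (ii), fix a small $\delta$ and let

$$S^c=\{|x_1|\le\delta/\sqrt n\}\cup\{x_1^2\ge1-\delta^2\}.$$

The poll fails if the last $n-1$ entries of the first row of the matrix are at most $\delta/\sqrt n$ in modulus. That row is uniform on the sphere, so $F(S)\ge(c\delta)^n$. However, the choice $\xi=(\log(1/\delta)-1)(nx_1^2-1)$ gives

$$I(S)\ge(2-\delta^2)\log(1/\delta)-1-o(1).$$

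The discrepancy comes from a single exceptional column, which is the behavior excluded by Lemma 4.1 when $w\ge\kappa$.

*Note 7.2* Orthogonality without uniformity gives no comparable bound. Let $n$ be even, $a=(1,\dots,1)^T$, and $b=(1,2,\dots,1,2)^T$. Minimize $-b^Tx$ subject to $a^Tx\le0$, polling at the origin without rounding. Then $p=\arccos(3/\sqrt{10})/\pi\approx0.1024$. By Theorem 7.2(i), a Haar poll *fails* with probability at most $0.9^n$ for large $n$.

Now use the Householder directions $e_i-2v_iv$ of OrthoMads, with $v$ uniform on the sphere in place of the Halton direction. Suppose that $\|v\|_\infty<n^{-1/4}$ and $|a^Tv|,|b^Tv|<n^{1/4}/2$. Then every direction has positive inner product with both $a$ and $b$. It is infeasible, and its negative increases the objective. The standard bound $\mathbb P(|e^Tv|\ge t)\le2e^{-nt^2/2}$, for unit vectors $e$, shows that this poll *succeeds* with probability at most $(2n+4)e^{-\sqrt n/32}$.

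## 8 Conclusions

For bounded test functions in high dimensions, the columns of a Haar orthogonal matrix have the large deviations of independent directions constrained to be isotropic. No regularity of the test function is needed, so the result applies to black-box problems and to rounded directions.

At the level of one poll, this supports both beliefs expressed in [1]. Whenever the fraction $p$ of successful lines is bounded away from one, a uniformly distributed orthogonal poll asymptotically attains at least the exponent of independent sampling. A Householder poll can instead fail with probability tending to one, even with a single linear constraint. When successful lines are rare, orthogonality improves the exponent only by a relative amount $O(p\log^2(1/p))+o(1)$.

We have not determined the largest admissible $p_0$, or a corrected formula for the failure probability that accounts for exceptional columns. The effect of reusing directions across iterations also remains to be analyzed.
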